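\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\renewcommand{\hat}{\widehat}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\dv}{div}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{condition}{Condition}

\begin{document}

\title{Scale compression in the time-varying $\beta$-model\\ for dynamic directed networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The kernel-smoothed estimator in the time-varying $\beta$-model fits one $\beta$-model to an average of snapshots, although an average of $\beta$-models is not a $\beta$-model. We ask what this fit estimates when degrees are highly heterogeneous. With bandwidth $h$ and smallest edge variance $1/Q$, we show that the worst-case second-order bias has exact order $h^2\log Q$, in place of the known bound $h^2Q^3$. The logarithm comes from a compression of the whole parameter scale. For power-law networks we identify the compression factor exactly and find a phase transition at tail index one. We also prove uniform consistency under a nearly optimal sparsity condition.

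\medskip\noindent
\textbf{Key words}: $\beta$-model; Degree heterogeneity; Dynamic networks; Electrical flows; Kernel smoothing
\end{abstract}

\section{Introduction}

The $\beta$-model is a standard description of networks with heterogeneous degrees. Its static theory covers undirected graphs \citep{cds}, directed graphs \citep{ylz} and, more recently, sparse graphs \citep{feng}. \citet{du} introduced a time-varying version and estimated it by matching kernel-smoothed degrees. Their error bound contains the factor $Q^3$, where $1/Q$ is the smallest edge variance, so it grows exponentially with the range of the parameters. The bounds for kernel estimators in the dynamic Bradley--Terry model \citep{bong} and the degree-corrected Cox model \citep{cox} also grow exponentially. \citet{lee} obtain rates for smoothed edge probabilities rather than for node parameters. These results leave a basic question open. Averaging over time takes us outside the model, so what does the estimator aim at when the parameters are widely spread?

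We answer this question in three steps. First, we show that the second-order bias of a contrast, such as $\alpha_i-\alpha_k$, is at most an absolute constant times $h^2$ times one plus the size of that contrast, up to a correction for isolated parameter values. The worst-case bias is therefore $O(h^2\log Q)$. Second, we deduce a uniform error bound in which $Q^3$ is replaced by $\log Q$ in the bias and by $\sqrt Q$ in the leading noise term. Third, we show that the logarithm is real. In power-law networks with tail index below one, smoothing multiplies all node contrasts by an explicit factor smaller than one, up to an $O(h^2)$ error that is uniform in the network size. This happens even if those contrasts are constant in time. The effect disappears when the tail index is at least one.

Attenuation of logistic coefficients under averaging is classical in fixed dimension \citep{zeger,glickman}. The difficulty here is that every node has free parameters, so small errors can accumulate along the parameter axis. We use the electrical interpretation of the information matrix, as \citet{chen} and \citet{han} do for static paired comparisons. Sup-norm stability then corresponds to the $\ell_1$ length of an electrical flow \citep{kelner}. That length has been bounded for expanders \citep{kelner,florescu} and on average over edges \citep{schild}. Our graphs can have arbitrarily poor expansion, and we need every pair of terminals. The main new tool, Lemma \ref{lem:flow}, bounds the length for an arbitrary configuration of parameters.

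Section \ref{sec:main} describes the model and gives the general results. Section \ref{sec:power} treats power-law networks, and Section \ref{sec:disc} contains some discussion. All proofs are in the Appendix.

\subsection{Notation}

Let $n\ge3$ and $\sigma(z)=\ee^z/(1+\ee^z)$. We repeatedly use
\begin{equation}\label{eq:sigma}
\tfrac14\ee^{-|z|}\le\sigma'(z)\le \ee^{-|z|},\qquad
\max(|\sigma''|,|\sigma'''|)\le\sigma',\qquad
\sigma'(z+y)\le \ee^{|y|}\sigma'(z).
\end{equation}
For $\theta=(\alpha_1,\dots,\alpha_n,\beta_1,\dots,\beta_{n-1})^\top$, set $\beta_n=0$ and $\eta_{ij}(\theta)=\alpha_i+\beta_j$. Define the \emph{positions} $x(\theta)\in\mathbb R^{2n}$ by $x_i=\alpha_i$ and $x_{n+j}=-\beta_j$. A \emph{contrast} is a linear map $\psi(\theta)=x_u(\theta)-x_{u'}(\theta)$ with $u\ne u'$. Examples are $\alpha_i-\alpha_k$, $\beta_j-\beta_k$, $\alpha_i+\beta_j$ and each coordinate of $\theta$. Put $\|\theta\|_*=\max_\psi|\psi(\theta)|$, so that $\|\theta\|_\infty\le\|\theta\|_*\le2\|\theta\|_\infty$. Finally, let
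\[
n_i=\#\{k\in[n]:|\alpha_k-\alpha_i|\le1\},\qquad m(\theta)=\sum_{i=1}^n n_i^{-2}.
\]
The $\alpha_i$ in any unit interval contribute at most one to this sum, so $m(\theta)\le1+\|\theta\|_*$. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless we say otherwise.

\section{Main results}\label{sec:main}

\subsection{Data structure and model}

We work in the setting of \citet{du}. Directed networks without self-loops are observed at times $T_1,\dots,T_N\in[a,b]$. Given these times, all indicators $A_{ij}(T_\ell)$, $i\neq j$, are independent, and
\[
P\{A_{ij}(t)=1\}=\sigma\{\alpha_i^*(t)+\beta_j^*(t)\},\qquad \beta_n^*(t)=0 .
\]
Let
\[
Q=\sup_{t\in[a,b]}\max_{i\ne j}\frac1{\sigma'\{\alpha_i^*(t)+\beta_j^*(t)\}}\ \ge4 .
\]
Each contrast is a signed sum of at most three $\eta_{ij}$ with $i\ne j$. Hence $\|\theta^*(t)\|_*\le3\log Q$.

\subsection{Parameter estimation and its target}

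The \emph{fit} of an array $(Y_{ij})_{i\ne j}$ is the $\theta$ for which $(\sigma\{\eta_{ij}(\theta)\})_{i\ne j}$ has the same row and column sums as $Y$. By strict concavity of the log-likelihood, it is unique if it exists. Let $K\ge0$ be a kernel supported on $[-1,1]$, and put
\[
w_\ell(t)=\frac{K\{(t-T_\ell)/h\}}{\sum_{k}K\{(t-T_k)/h\}},\qquad
\mu(t)=\sum_\ell w_\ell(t)(T_\ell-t).
\]
The estimator $\hat\theta(t)$ of \citet{du} is the fit of $\hat P(t)=\sum_\ell w_\ell(t)A(T_\ell)$. Its target $\bar\theta(t)$ is the fit of the conditional mean
\[
\bar P_{ij}(t)=\sum_\ell w_\ell(t)\,\sigma\{\alpha^*_i(T_\ell)+\beta^*_j(T_\ell)\}.
\]
We call $\bar\theta(t)-\theta^*(t)$ the smoothing bias. Its first-order part $\mu(t)\dot\theta^*(t)$, where a dot denotes a time derivative, is common to all local averages. Our interest is in the remainder.

\subsection{Theoretical properties of the estimator}

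\begin{condition}\label{c1}
The curve $\theta^*$ is twice continuously differentiable, with $\|\dot\theta^*(t)\|_\infty\le B$ and $\|\ddot\theta^*(t)\|_\infty\le B^2$ on $[a,b]$. The number $B$ may depend on $N$ and $n$.
\end{condition}

\begin{condition}\label{c2}
The times $T_\ell$ are independent draws from a fixed density that is bounded away from zero on $[a,b]$. The kernel is fixed and Lipschitz on $\mathbb R$, and $K(0)>0$.
\end{condition}

The first theorem is deterministic and does not restrict how the node parameters are distributed.

\begin{theorem}\label{thm:bias}
Suppose Condition \ref{c1} holds and $B^2h^2\log Q\le c$. At every $t$ where the weights are defined, $\bar\theta(t)$ exists, and every contrast $\psi$ satisfies
\begin{equation}\label{eq:local}
\big|\psi\{\bar\theta(t)-\theta^*(t)-\mu(t)\dot\theta^*(t)\}\big|
\le CB^2h^2\big[1+m\{\theta^*(t)\}+|\psi\{\theta^*(t)\}|\big].
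\end{equation}
In particular, $\|\bar\theta(t)-\theta^*(t)-\mu(t)\dot\theta^*(t)\|_\infty\le CB^2h^2\log Q$.
\end{theorem}

\begin{remark}
The term $m$ is a soft count of isolated sender parameters. It enters the proof only because self-loops are excluded. It is bounded if the $\alpha_i$ are equally spaced over an interval of length at most $\sqrt n$, and also in the power-law model of Section \ref{sec:power}, where $n_i\ge c_\tau i$. When $m$ is bounded, two nodes with similar parameters are compared with second-order bias $O(B^2h^2)$, with no factor for the heterogeneity of the other nodes. The same holds for every edge probability, since $(1+|z|)\sigma'(z)\le1$.
\end{remark}

Next we add the sampling noise.

\begin{theorem}\label{thm:unif}
Suppose Conditions \ref{c1} and \ref{c2} hold, $h\to0$ and $Nh/\log N\to\infty$. The size $n$ may be fixed or diverge. Put $\delta^2=Q\log(Nn)/(Nnh)$. If $(\delta^2+B^2h^2)\log Q\to0$, then with probability tending to one $\hat\theta(t)$ exists for all $t\in[a,b]$, and
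\begin{equation}\label{eq:unif}
\sup_{t\in[a,b]}\|\hat\theta(t)-\theta^*(t)-\mu(t)\dot\theta^*(t)\|_\infty
=O_p\big\{\delta+(\delta^2+B^2h^2)\log Q\big\}.
\end{equation}
\end{theorem}

Since $|\mu(t)|\le h$, the estimator is uniformly consistent. For bounded $B$, Theorem 1 of \citet{du} requires $Q^{12}\log(Nnh)=o(Nnh)$ and $h^2Q^6\to0$. Our requirements are $Q\log Q\log(Nn)=o(Nnh)$ and $h^2\log Q\to0$. The first is optimal up to logarithms. Indeed, if all edge probabilities are of order $1/Q$, the times are uniform and $Nnh=o(Q)$, then a given node is very likely to have no edge in the window, and $\hat\theta(t)$ does not exist. Section \ref{sec:power} shows that the second cannot be weakened.

\begin{remark}
The term $\mu(t)\dot\theta^*(t)$ is absent from the bound stated by \citet{du}, but \eqref{eq:unif} shows that it cannot be dropped in general. For uniform times and a symmetric kernel, $\mu(t)$ has order $\sqrt{h/N}$ at an interior point and order $h$ at an endpoint. It does not decrease with $n$, because all edges share the same observation times.
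\end{remark}

The $h^2\log Q$ term is caused by the variance of the log-odds within the window. Signed weights can cancel that variance to leading order, with no extra smoothness.

\begin{proposition}\label{prop}
Suppose Condition \ref{c1} holds. Replace the $w_\ell(t)$ by real weights that vanish for $|T_\ell-t|>h$ and satisfy
\[
\sum_\ell w_\ell=1,\qquad \sum_\ell w_\ell(T_\ell-t)=\sum_\ell w_\ell(T_\ell-t)^2=0,\qquad \sum_\ell|w_\ell|\le C_0 .
\]
If $B^3h^3\log Q\le c$, then $\bar\theta(t)$ exists and $\|\bar\theta(t)-\theta^*(t)\|_\infty\le C(B^2h^2+B^3h^3\log Q)$. Here $c$ and $C$ depend only on $C_0$.
\end{proposition}

Local quadratic regression weights satisfy the three equalities. Local linear weights do not suffice, as they coincide with the kernel weights when $\mu(t)=0$.

\section{Power-law networks}\label{sec:power}

Fix $\tau>0$ and a function $\xi$ with $|\xi|\le1$, and let
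\begin{equation}\label{eq:power}
\alpha_i^*(t)=\xi(t)-\tau\log i,\qquad \beta_j^*(t)=\tau\log(n/j).
\end{equation}
Up to scaling, the fitnesses $\ee^{\alpha_i^*}$ and $\ee^{\beta_j^*}$ are the quantiles of a Pareto law with tail index $1/\tau$. Static models of this kind are studied by \citet{garl} and \citet{hoorn}, and dynamic ones by \citet{hartle}. In \eqref{eq:power} only the overall activity changes with time. All differences $\alpha_i^*-\alpha_k^*$ and all $\beta_j^*$ are constant.

Fix $t$ and the observation times. Let $\Xi$ equal $\xi(T_\ell)$ with probability $w_\ell(t)$, and put
\[
v=\operatorname{Var}(\Xi),\qquad Z=\frac{\ee^{\Xi/\tau}}{\E\,\ee^{\Xi/\tau}},\qquad
H(\gamma)=1-\pi\gamma\cot(\pi\gamma)-\log\frac{\pi\gamma}{\sin(\pi\gamma)} .
\]
The function $H$ increases from $0$ to $\infty$ on $(0,1)$. Define $\bar\tau=\tau$ if $\tau\le1$. If $\tau>1$, let $\bar\tau\in(1,\tau]$ solve
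\begin{equation}\label{eq:law}
H(1/\bar\tau)=H(1/\tau)+\E(Z\log Z).
\end{equation}
In this case $\bar\tau<\tau$ whenever $v>0$.

\begin{theorem}\label{thm:power}
There are constants $c_\tau,C_\tau>0$, depending only on $\tau$, such that the following holds in model \eqref{eq:power} for all $n\ge3$. If $v\le c_\tau$, then $\bar\theta(t)$ exists and
\begin{equation}\label{eq:exact}
\max_i|\bar\alpha_i(t)-\E\Xi+\bar\tau\log i|+\max_j|\bar\beta_j(t)-\bar\tau\log(n/j)|\le C_\tau v .
\end{equation}
If also $w_{\max}\log^3n\le c_\tau$, where $w_{\max}=\max_\ell w_\ell(t)$, then with probability at least $1-4n^{-2}$ the estimator exists and $\|\hat\theta(t)-\bar\theta(t)\|_\infty\le C_\tau\sqrt{w_{\max}\log n}$.
\end{theorem}

Thus for $\tau>1$ smoothing returns a power law with the wrong exponent. No condition links $v$ to $n$. As $\max|\Xi-\E\Xi|\to0$, we have $\E(Z\log Z)\sim v/(2\tau^2)$, and \eqref{eq:law} gives
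\begin{equation}\label{eq:small}
1-\bar\tau/\tau\sim\chi(\tau)\,v,\qquad \chi(\tau)=\frac1{2\{\pi^2/\sin^2(\pi/\tau)-\tau^2\}} .
\end{equation}
Table \ref{tab} lists some values. If instead $\Xi$ is fixed and $\tau\to\infty$, then $H(\gamma)\sim\pi^2\gamma^2/6$ shows that the solution of \eqref{eq:law} satisfies $\bar\tau/\tau\to(1+3v/\pi^2)^{-1/2}$. This is the factor that \citet{glickman} uses as an approximation in his rating system.

\begin{table}[ht]
\centering
\caption{Relative compression per unit variance, evaluated from \eqref{eq:small} for $\tau>1$.}\label{tab}
\begin{tabular}{cccccccc}
\hline
$\tau$ & $\le1$ & $1.25$ & $1.5$ & $2$ & $3$ & $4$ & $\to\infty$\\
\hline
$\chi(\tau)$ & $0$ & $0.019$ & $0.046$ & $0.085$ & $0.120$ & $0.134$ & $0.152$\\
\hline
\end{tabular}
\end{table}

\begin{remark}
Theorem \ref{thm:power} shows that Theorem \ref{thm:bias} is sharp. Take $\tau=2$, uniform times on $[0,1]$, a symmetric kernel, $t=1/2$ and $\xi(s)=s-1/2$. Let $n\to\infty$, $h\to0$ and $Nh/\log^3n\to\infty$. Then $v\asymp h^2$ with probability tending to one, $\log Q\asymp\log n$, and $m=O(1)$. By \eqref{eq:exact}, every contrast larger than a suitable constant has second-order bias of exact order $h^2|\psi\{\theta^*(t)\}|$. The largest bias has exact order $h^2\log Q$. In particular, $\hat\beta_1(t)$ is consistent for the time-constant parameter $\beta_1^*$ if and only if $h^2\log Q\to0$. The bias formula in Theorem 2 of \citet{du} is $O(h^2)$ in this example, so it does not extend to such networks.
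\end{remark}

\section{Discussion}\label{sec:disc}

Heterogeneity affects the smoothing bias far less than earlier bounds suggest, but it can do so systematically, by shrinking the parameter scale. We close with an extension and some open questions.

First, Theorem \ref{thm:bias} also applies to two related models. By uniqueness, a symmetric array has a fit with $\eta_{ij}=\eta_{ji}$, which covers the undirected $\beta$-model. An array with $Y_{ij}+Y_{ji}=1$ has a fit with $\beta=-\alpha$, which covers the dynamic Bradley--Terry model when every pair is compared at each observation time.

Second, we do not know whether \eqref{eq:local} remains true when $B^2h^2\log Q$ is large, or what the best form of the term $m$ is. It would also be useful to extend \eqref{eq:law} to node-specific trends, for which we expect the compression to vary along the parameter axis.

\section*{Appendix: Proofs of Theorems \ref{thm:bias}--\ref{thm:power} and Proposition \ref{prop}}

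Consider the connected bipartite graph with senders $1,\dots,n$, receivers $n+1,\dots,2n$, and an edge $e=(i,j)$ joining $i$ to $n+j$ whenever $i\ne j$. For an array $\Delta$, let $\dv\Delta\in\mathbb R^{2n}$ list its row sums followed by the negatives of its column sums. Conductances $c_e>0$ define the Laplacian $Ly=\dv\{c_{ij}(y_i-y_{n+j})\}$. For terminals $o\ne o'$, let the potential $\phi$ solve $L\phi=\mathbf 1_o-\mathbf 1_{o'}$, and let $f_{ij}=c_{ij}|\phi_i-\phi_{n+j}|$ be the current. Since $L$ is symmetric,
\begin{equation}\label{eq:dual}
Ly=\dv\Delta\quad\Longrightarrow\quad y_o-y_{o'}=\sum_{i\ne j}\Delta_{ij}(\phi_i-\phi_{n+j}).
\end{equation}
We use the following standard facts \citep[Chapters 2 and 3]{lp}. The effective resistance $\phi_o-\phi_{o'}$ equals $\sum c_{ij}(\phi_i-\phi_{n+j})^2$ and bounds every potential difference. It is also the minimum of $\sum\Delta_e^2/c_e$ subject to $\dv\Delta=\mathbf 1_o-\mathbf 1_{o'}$. The current is an acyclic unit flow, so there is a random path $\Gamma$ from $o$ to $o'$ along which $\phi$ strictly decreases, with $P(e\in\Gamma)=f_e$. In particular $\sum_ef_e\le2n$.

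Write $p_u=P(u\in\Gamma)$. For an edge set $U$, put $f(U)=\sum_{e\in U}f_e$ and $q(U)=P(\Gamma\text{ uses an edge of }U)$. Let $E(W)$ be the set of edges incident to a vertex set $W$. Call $W$ \emph{one-sided} if it contains only senders or only receivers.

\begin{lemma}\label{lem:flow}
Let $\theta$ be arbitrary, with positions $x=x(\theta)$. Suppose $10^{-2}\le c_e\,\ee^{|\eta_e(\theta)|}\le10^2$ for all $e$.
\begin{enumerate}
\item[(a)] If $W$ is one-sided and its positions lie in an interval of length one, then $\sum_{u\in W}p_u\le f(E(W))\le Cq(E(W))\le C$.
\item[(b)] $\sum_ef_e\le C\{1+m(\theta)+|x_o-x_{o'}|\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
An edge with positive current is \emph{forward} if the current runs from sender to receiver, and \emph{backward} otherwise. At a non-terminal vertex $u$, the forward edges and the backward edges each carry total current $p_u$. The \emph{span} of an edge is the closed interval between the positions of its endpoints.

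\emph{Step 1: exchanging endpoints.} Fix $\lambda\in\mathbb R$. Call an edge \emph{high} if both its potentials are at least $\lambda$, \emph{low} if both are at most $\lambda$, and \emph{level} if $\lambda$ lies in the closed interval between them. A pair $e=(i,j)$, $e'=(i',j')$ is \emph{admissible} if $e$ is high, $e'$ is low, their directions are opposite, and their spans are within distance one. Its \emph{weight} is $f_ef_{e'}$. It is \emph{blocked} if $i=j'$ or $i'=j$.

For an unblocked admissible pair, the exchanged pairs $(i,j')$ and $(i',j)$ are level edges. The condition on the spans and the triangle inequality give $|\eta_{ij'}|+|\eta_{i'j}|\le|\eta_{ij}|+|\eta_{i'j'}|+2$. Hence $c_ec_{e'}\le Cc_{ij'}c_{i'j}$. The potentials are ordered in one of two ways:
\[
\phi_i>\phi_{n+j}\ge\phi_{n+j'}>\phi_{i'}\qquad\text{or}\qquad\phi_{n+j}>\phi_i\ge\phi_{i'}>\phi_{n+j'} .
\]
In both cases the exchange does not decrease the product of the two absolute potential differences. Therefore $f_ef_{e'}\le Cf_{ij'}f_{i'j}$.

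The exchange is injective. Moreover, $\Gamma$ has at most two level edges and at most two edges at any vertex. For any edge set $U$ we obtain:
\begin{enumerate}
\item[(E1)] The unblocked admissible pairs whose exchanged edges both lie in $U$ have total weight at most $Cq(U)^2$.
\item[(E2)] The edges of $U$ that form a blocked pair with a given edge carry current at most $4q(U)$.
\end{enumerate}

\emph{Step 2: opposite currents.} Let $W$ be one-sided and $q=q(E(W))$. Let $E_+,E_-\subset E(W)$ consist of forward and backward edges, respectively. Suppose each span in $E_+$ is within distance one of each span in $E_-$. We claim that
\begin{equation}\label{eq:opp}
f_0:=\min\{f(E_+),f(E_-)\}\le Cq .
\end{equation}
Assume $f_0>10q$. Let $\lambda$ be a median of the sender potentials on $E_+$, weighted by current. The high edges and the low edges of $E_+$ each carry at least $f_0/2-2q$. Either the high or the low edges of $E_-$ carry at least $f_0/2-q$; pair these with the edges of $E_+$ on the other side of $\lambda$. The exchanged edges lie in $E(W)$ because $W$ is one-sided. By (E1) and (E2), $(f_0/2-2q)(f_0/2-5q)\le Cq^2$. This proves \eqref{eq:opp}.

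Part (a) follows by applying \eqref{eq:opp} to all edges at the non-terminal vertices of $W$. A terminal in $W$ adds current one, and in that case $q=1$.

\emph{Step 3: crossing a point.} Fix $s>\max(x_o,x_{o'})$. Let $U_s$ consist of the edges with an endpoint in $[s,\infty)$, and put $q_s=q(U_s)$. Let $X_s$ consist of the edges with exactly one such endpoint. We claim that
\begin{equation}\label{eq:cross}
f(X_s)\le Cq_s .
\end{equation}
Split the current-carrying edges of $X_s$ into four classes, by direction and by whether the right endpoint is a sender or a receiver. Let $X$ be a nonempty class, and let $W$ consist of the vertices of the corresponding side in $[s,\infty)$. Let $r$ be a median position of the right endpoints in $X$, weighted by current. The edges of $X$ whose spans contain $[s,r]$ carry at least $f(X)/2$. The vertices of $W$ in $[s,r]$ satisfy $\sum p_u\ge f(X)/2$, so their edges of the opposite direction also carry at least $f(X)/2$. Now \eqref{eq:opp} gives \eqref{eq:cross}.

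\emph{Step 4: crowded senders.} We claim that every sender $i$ with $x_i\ge s+1$ satisfies
\begin{equation}\label{eq:twin}
p_i\le Cq_s/n_i .
\end{equation}
Let $W$ consist of the $n_i$ senders within distance one of $i$, and let $k\in W\setminus\{i\}$. For $j\notin\{i,k\}$ we have $c_{kj}\ge c\,c_{ij}$. If $\phi_k\le\phi_i$, then $f_{kj}\ge cf_{ij}$ for each such $j$ that sends current into $i$. If $\phi_k>\phi_i$, the same holds for each such $j$ that receives current from $i$. In either case $f(E(\{k\}))\ge c(p_i-f_{ik})$. Since $\sum_kf_{ik}\le2p_i$, summing over $k$ and using (a) gives $c(n_i-3)p_i\le Cq_s$. Together with $p_i\le q_s$, this proves \eqref{eq:twin}.

\emph{Step 5: the region beyond the terminals.} Put $F(s)=\sum_{u:x_u\ge s}p_u$. Suppose $s'\ge s$ and $q_{s'}\ge q_s/2>0$. We claim that
\begin{equation}\label{eq:rec}
\sum_{u:\,x_u\in[s,s']}p_u\le C\{1+m(\theta)\}q_s+F(s)/4 .
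\end{equation}
Given that $\Gamma$ reaches $[s',\infty)$, let $\lambda$ be a median of the potential at its first vertex there. Such a path passes over each point of $[s,s']$ both before and after that vertex. So for each $z\in[s,s']$, the high edges of $U_s$ whose spans contain $z$ carry at least $q_s/4$, and so do the low ones.

Let $G$ be the set of non-level edges with both endpoints in $[s,\infty)$. For $x_u\in[s,s']$, let $p'_u$ be the smaller of the forward and backward currents on the edges of $G$ at $u$. By \eqref{eq:cross},
\[
\sum_u(p_u-p_u')\le f(X_s)+4q_s\le Cq_s .
\]
The edges of $G$ at $u$ are all high or all low. Pair them with the oppositely directed edges of $U_s$ that lie on the other side of $\lambda$ and whose spans contain $x_u$. These pairs have weight at least $p_u'q_s/4$, and each pair arises from at most four vertices $u$. Hence
\[
q_s\sum_up_u'\le16\,\Omega,
\]
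where $\Omega$ is the total weight of the admissible pairs in $U_s$ with at least one member in $G$.

For an unblocked pair, each exchanged edge contains an endpoint of that member, so it lies in $U_s$. By (E1), these pairs contribute at most $Cq_s^2$ to $\Omega$. Blocked pairs with a member in $X_s$ contribute at most $Cq_s^2$, by (E2) and \eqref{eq:cross}. The other blocked pairs contribute at most $8\sum_ip_ip_{n+i}$, where the sum is over $i$ with $x_i,x_{n+i}\ge s$. All these visit probabilities are at most $q_s$. For $M\ge1$, split the sum into three parts:
\begin{itemize}
\item the indices with $x_i<s+1$ give at most $Cq_s^2$, by (a);
\item there are at most $M^2m(\theta)$ indices with $n_i<M$, and each gives at most $q_s^2$;
\item the remaining indices give at most $Cq_sF(s)/M$, by \eqref{eq:twin}.
\end{itemize}
Dividing by $q_s$ and choosing $M$ to be a large absolute constant proves \eqref{eq:rec}.

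\emph{Step 6: summation.} Let $s_0$ be the first vertex position to the right of both terminals, if there is one. Given $s_k$ with $q_{s_k}>0$, let $s_k'$ be the largest vertex position with $q_{s_k'}\ge q_{s_k}/2$, and let $s_{k+1}$ be the next position, or $\infty$ if there is none. Then $q_{s_k}\le2^{-k}$, and $F(s_k)=0$ after finitely many steps. By \eqref{eq:rec},
\[
F(s_k)\le\tfrac43\big[F(s_{k+1})+C\{1+m(\theta)\}2^{-k}\big].
\]
As $\sum_k(2/3)^k<\infty$, we get $F(s_0)\le C\{1+m(\theta)\}$. The region to the left of both terminals is handled by reflection. By (a), the closed interval between the terminals has $\sum p_u\le C(1+|x_o-x_{o'}|)$. Since $\sum_ef_e\le\sum_up_u$, part (b) follows.
\end{proof}

The next lemma turns bounds on currents into bounds on fits. Write $L_\theta$ for the Laplacian with conductances $\sigma'\{\eta_e(\theta)\}$.

\begin{lemma}\label{lem:stab}
Suppose $Y$ has the same row and column sums as $\sigma\{\eta_e(\theta^0)\}+\sigma'\{\eta_e(\theta^0)\}g_e$. For $\psi=x_o-x_{o'}$, let $b_\psi$ be the supremum of $\sum_ef_e|g_e|$ over the currents from $o$ to $o'$ for all $L_\theta$ with $\|\theta-\theta^0\|_*\le1$.
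\begin{enumerate}
\item[(a)] If $\max_\psi b_\psi\le1/3$, then the fit $\theta^1$ of $Y$ exists and $|\psi(\theta^1-\theta^0)|\le3b_\psi$ for all $\psi$.
\item[(b)] Suppose $\|\theta^0-\tilde\theta\|_*\le2$, $\max_e|g_e|\le\epsilon$ and $\epsilon(1+\|\tilde\theta\|_*)\le c$. Then $\theta^1$ exists and $|\psi(\theta^1-\theta^0)|\le C\epsilon\{1+m(\tilde\theta)+|\psi(\tilde\theta)|\}$ for all $\psi$.
\end{enumerate}
\end{lemma}

\begin{proof}
The derivative of $\theta\mapsto\dv\sigma\{\eta(\theta)\}$ is the map $\zeta\mapsto L_\theta x(\zeta)$, which is a bijection onto the vectors with zero sum. Starting at $\theta^0$, solve the differential equation
\[
L_{\theta^r}\,x(d\theta^r/dr)=\dv\big[\sigma'\{\eta_e(\theta^0)\}g_e\big].
\]
While $\|\theta^r-\theta^0\|_*\le1$, \eqref{eq:sigma} and \eqref{eq:dual} give $|\psi(d\theta^r/dr)|\le \ee\, b_\psi\le\ee/3<1$. The solution therefore stays in this ball for $0\le r\le1$. Along it, the row and column sums move linearly to those of $Y$. This proves (a). For (b), apply Lemma \ref{lem:flow}(b) with the positions of $\tilde\theta$. Its hypothesis holds because $4\ee^3<100$.
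\end{proof}

For the noise, we take one linearized step and then correct the remainder, an idea also used by \citet{han}.

\begin{lemma}\label{lem:noise}
Fix $t$ and the observation times. Suppose $\bar\theta$ exists and that, for some $C_1\ge1$, $\sigma'\{\eta_e(\theta^*(T_\ell))\}\le C_1\sigma'\{\eta_e(\bar\theta)\}$ for all $e$ and all $\ell$ with $w_\ell>0$. Let $R$ be the largest effective resistance for $L_{\bar\theta}$. For $y>0$, put $\epsilon^2=C_1Rw_{\max}y$. If $\epsilon^2(1+\|\bar\theta\|_*)\le c$, then with probability at least $1-4n^2\ee^{-y}$, $\hat\theta$ exists and
\[
\|\hat\theta-\bar\theta\|_*\le C\{\epsilon+\epsilon^2(1+\|\bar\theta\|_*)\}.
\]
\end{lemma}

\begin{proof}
Define $\zeta$ by $L_{\bar\theta}x(\zeta)=\dv(\hat P-\bar P)$. By \eqref{eq:dual}, each $\psi(\zeta)$ is a sum of independent centered variables. They are bounded by $Rw_{\max}$ and have total variance at most $C_1R\sum_\ell w_\ell^2\le C_1Rw_{\max}$. Bernstein's inequality and a union bound give $\|\zeta\|_*\le3\epsilon$ with the stated probability.

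The array $\hat P$ has the same row and column sums as $\sigma\{\eta_e(\bar\theta)\}+\sigma'\{\eta_e(\bar\theta)\}\eta_e(\zeta)$. By Taylor's formula and \eqref{eq:sigma}, the latter has the form in Lemma \ref{lem:stab}, with $\theta^0=\bar\theta+\zeta$ and $|g_e|\le C\epsilon^2$. Apply part (b) with $\tilde\theta=\bar\theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bias}]
Put $\theta^w(t)=\sum_\ell w_\ell(t)\theta^*(T_\ell)$ and $D_{e\ell}=\eta_e\{\theta^*(T_\ell)-\theta^w(t)\}$. Condition \ref{c1} gives
\begin{equation}\label{eq:taylor}
\|\theta^w(t)-\theta^*(t)-\mu(t)\dot\theta^*(t)\|_*\le B^2h^2 .
\end{equation}
Also $\|\theta^w(t)-\theta^*(t)\|_*\le2Bh$, $|D_{e\ell}|\le4Bh\le1$ and $\sum_\ell w_\ell D_{e\ell}=0$. A second-order expansion and \eqref{eq:sigma} yield
\[
|\bar P_e-\sigma\{\eta_e(\theta^w)\}|\le CB^2h^2\sigma'\{\eta_e(\theta^w)\}.
\]
Apply Lemma \ref{lem:stab}(b) with $\theta^0=\theta^w(t)$ and $\tilde\theta=\theta^*(t)$, and add \eqref{eq:taylor}. The last assertion follows from $m(\theta^*)\le1+\|\theta^*\|_*\le1+3\log Q$.
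\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unif}]
Here constants may depend on $K$, $[a,b]$ and the design density. Choose $c_0>0$ with $K\ge K(0)/2$ on $[-c_0,c_0]$. Partition $[a,b]$ into intervals with lengths between $c_0h/2$ and $c_0h$. By the Chernoff bound, with probability tending to one each interval contains at least $cNh$ observation times. Condition on such times. Then, for all $t$ and $t'$,
\begin{equation}\label{eq:w}
\max_\ell w_\ell(t)\le\frac C{Nh},\qquad\sum_\ell|w_\ell(t)-w_\ell(t')|\le\frac{C|t-t'|}{h^2}.
\end{equation}

By Theorem \ref{thm:bias}, eventually $\|\bar\theta(t)-\theta^*(s)\|_*\le1$ whenever $|s-t|\le h$. So Lemma \ref{lem:noise} applies with $C_1=\ee$, and all conductances are at least $1/(\ee Q)$. With unit conductances, the smallest nonzero Laplacian eigenvalue of our graph is $n-2$. Hence $R\le2\ee Q/(n-2)$. Take $y=6\log(Nn)$ and a grid of mesh $(Nn)^{-3}$. With probability tending to one, at every grid point $t'$ the estimator exists and
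\begin{equation}\label{eq:grid}
\|\hat\theta(t')-\theta^w(t')\|_*\le C\{\delta+(\delta^2+B^2h^2)\log Q\}.
\end{equation}

For any $t$, let $t'$ be the nearest grid point. Since $h\ge1/N$, the second bound in \eqref{eq:w} is at most $C/(Nn)\le C\delta^2/Q$. Apply Lemma \ref{lem:stab}(b) with $\tilde\theta=\theta^0=\hat\theta(t')$ and $g_e=\{\hat P_e(t)-\hat P_e(t')\}/\sigma'\{\eta_e(\theta^0)\}$, so that $|g_e|\le C\delta^2$. It follows that $\hat\theta(t)$ exists and $\|\hat\theta(t)-\hat\theta(t')\|_*\le C\delta^2\log Q$. By \eqref{eq:w}, the same bound holds for $\|\theta^w(t)-\theta^w(t')\|_*$. Thus \eqref{eq:grid} extends to all $t$, and \eqref{eq:taylor} finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
Use the notation of the proof of Theorem \ref{thm:bias}, with constants depending on $C_0$. Now $\|\theta^w(t)-\theta^*(t)\|_*\le CB^2h^2$ and $D_{e\ell}=(T_\ell-t)\eta_e\{\dot\theta^*(t)\}+O(B^2h^2)$. Hence $\sum_\ell w_\ell D_{e\ell}=0$, while $\sum_\ell w_\ell D_{e\ell}^2$ and $\sum_\ell|w_\ell||D_{e\ell}|^3$ are both $O(B^3h^3)$. A third-order expansion shows that Lemma \ref{lem:stab}(b) applies with $\epsilon=CB^3h^3$.
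\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:power}]
Here constants may depend on $\tau$. Put $z_{ij}=\log\{n/(ij)\}$. Let $\theta^0$ have $\alpha_i^0=\xi_0-\bar\tau\log i$ and $\beta_j^0=\bar\tau\log(n/j)$, with $\xi_0$ chosen below. Then $\bar P_{ij}-\sigma\{\eta_{ij}(\theta^0)\}=\rho(z_{ij})$, where
\[
\rho(z)=\E\,\sigma(\tau z+\Xi)-\sigma(\bar\tau z+\xi_0).
\]
For \eqref{eq:exact}, it suffices to show that $|\xi_0-\E\Xi|\le Cv$ and that Lemma \ref{lem:stab}(a) applies with $b_\psi\le Cv$.

\emph{Step 1: the case $\tau\le1$.} Take $\xi_0=\E\Xi$ and $g_{ij}=\rho(z_{ij})/\sigma'\{\eta_{ij}(\theta^0)\}$, so that $|g_{ij}|\le Cv$. We must show that $\sum_ef_e\le C$ when $c_{ij}\asymp\ee^{-\tau|z_{ij}|}$. Since $\sum_ef_e\le2n$, we may assume $n$ is large.

Let $\Pi$ be the transition matrix of the random walk with these conductances. Let $\nu(j)\propto j^{-\tau}$ be a probability on $[n]$, and let $\mathcal J=\{j\in[n]:j\ge\sqrt n\}$. For large $n$ we have $\nu(\mathcal J)\ge1/3$ and $\max_{j\in\mathcal J}\nu(j)\le1/12$. Now $\ee^{-\tau|z_{ij}|}\le\{n/(ij)\}^\tau$, with equality when $ij\ge n$. So a step from an index $i\in\mathcal J$ goes to $j\in\mathcal J\setminus\{i\}$ with probability at least $c\nu(j)$. If $i\notin\mathcal J$, then $c_{ij}\le C(i/\sqrt n)^\tau$ for $j<\sqrt n$, and $c_{ij}\ge c(i/\sqrt n)^\tau$ for $\sqrt n\le j\le3\sqrt n$. Thus a step from any index lands in $\mathcal J$ with probability at least $c$. These statements hold on both sides of the graph. Therefore the two-step laws from any two senders are within total variation distance $1-c$.

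Let $y$ solve $Ly=\dv\{c_{ij}\operatorname{sign}(\phi_i-\phi_{n+j})\}$. Then $\|y-\Pi y\|_\infty\le1$ and $\|y-\Pi^2y\|_\infty\le2$. The range $d$ of $y$ over the senders satisfies $d\le4+(1-c)d$, and the range over all vertices is at most $d+2$. By \eqref{eq:dual}, $\sum_ef_e=y_o-y_{o'}\le C$.

\emph{Step 2: two vanishing moments when $\tau>1$.} Put $\Lambda(\gamma)=\log\{\pi\gamma/\sin(\pi\gamma)\}$ and $\kappa(\gamma)=\log\E\,\ee^{\gamma\Xi}$. Then $H(\gamma)=\gamma\Lambda'(\gamma)-\Lambda(\gamma)$ and $H'(\gamma)=\gamma\{\pi^2/\sin^2(\pi\gamma)-\gamma^{-2}\}>0$. Also
\[
\E(Z\log Z)=\tau^{-1}\kappa'(1/\tau)-\kappa(1/\tau)=\int_0^{1/\tau}\gamma\kappa''(\gamma)\,d\gamma .
\]
Choose $\xi_0=\bar\tau\{\Lambda(1/\tau)+\kappa(1/\tau)-\Lambda(1/\bar\tau)\}$. Euler's integral $\int\sigma(z)\ee^{-\gamma z}dz=\pi/\sin(\pi\gamma)$, $0<\gamma<1$, gives
\[
\gamma\int_{\mathbb R}\rho(z)\ee^{-\gamma z}dz=\ee^{\Lambda(\gamma/\tau)+\kappa(\gamma/\tau)}-\ee^{\Lambda(\gamma/\bar\tau)+\gamma\xi_0/\bar\tau},\qquad0<\gamma<\bar\tau .
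\]
At $\gamma=1$ the two exponents agree by the choice of $\xi_0$, and their derivatives agree by \eqref{eq:law}. Hence
\begin{equation}\label{eq:mom}
\int\rho(z)\ee^{-z}dz=\int z\rho(z)\ee^{-z}dz=0 .
\end{equation}

Since $|\Xi|\le1$, we have $\kappa''\asymp v$ on $[0,1]$. It follows that $\tau-\bar\tau\asymp v$ and $|\xi_0-\E\Xi|\le Cv$. Fix $\varepsilon\in(0,1)$ with $1+2\varepsilon<\tau$, and take $c_\tau$ so small that $\bar\tau\ge1+2\varepsilon$. Comparing both terms of $\rho$ with $\sigma(\tau z+\E\Xi)$ and using \eqref{eq:sigma}, we get
\begin{equation}\label{eq:decay}
|\rho(z)|+|\rho'(z)|\le Cv(1+|z|)\ee^{-\bar\tau|z|}\le Cv\,\ee^{-(1+\varepsilon)|z|}.
\end{equation}
For bounded $n$, this and $\sum_ef_e\le2n$ already give $b_\psi\le Cv$. From now on $n$ is large.

\emph{Step 3: the residual degrees.} Put $\varrho(y)=\rho\{\log(n/y)\}$. By \eqref{eq:decay}, both $|\varrho(y)|$ and the total variation of $\varrho$ on $[y,\infty)$ are at most $Cv\min\{1,(n/y)^{1+\varepsilon}\}$. The $i$th row sum and the $i$th column sum of the residual both equal $r_i=\sum_{j\le n,\,j\ne i}\varrho(ij)$. By \eqref{eq:mom}, $\int_0^\infty\varrho(iy)\,dy=0$. A sum over consecutive integers differs from the corresponding integral by at most the total variation. Accounting also for the terms $j=i$ and $j>n$, we find
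\begin{equation}\label{eq:row}
|r_i|\le Cv(1+ni^{-1-\varepsilon})\le Cv\,\frac ni\,\{i^{-\varepsilon}+(i/n)^\varepsilon\}.
\end{equation}

Next let $I,J\in[n]$ with $IJ\asymp n$. We claim that
\begin{equation}\label{eq:cut}
\Big|\sum_{i\le I}r_i-\sum_{J<j\le n}r_j\Big|\le Cvn(I^{-\varepsilon}+J^{-\varepsilon}).
\end{equation}
The difference equals the sum of $\varrho(ij)$ over $\{i\le I,\,j\le J\}$ minus its sum over $\{i>I,\,j>J\}$, with $i\ne j$ and $i,j\le n$. Including the diagonal costs $O(v\sqrt n)$. Including indices above $n$ costs $O\{vn(I^{-\varepsilon}+J^{-\varepsilon})\}$. Replacing the sums by integrals, one variable at a time, costs $O\{v(I+J)\}$. For the second region this holds because the variation in the second variable is at most $Cv(I/i)^{1+\varepsilon}$ when the first equals $i$, and symmetrically. All these errors are within the bound \eqref{eq:cut}. The difference of the two integrals is
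\[
\int_0^\infty\varrho(y)\log(IJ/y)\,dy=n\int\rho(z)\{z+\log(IJ/n)\}\ee^{-z}dz=0,
\]
by \eqref{eq:mom}. This proves the claim.

\emph{Step 4: an array with prescribed sums.} Let $2^{k_0+1}\le n<2^{k_0+2}$. Put $S_k=\{2^k,\dots,2^{k+1}-1\}$ for $0\le k<k_0$, $S_{k_0}=\{2^{k_0},\dots,n\}$, and $S_k'=S_{k_0-k}$. Given row sums $r_i$ and column sums $r'_j$ with equal totals, define
\[
\Phi_k=\sum_{l\le k}\sum_{i\in S_l}r_i-\sum_{l<k}\sum_{j\in S'_l}r'_j,\qquad
\Phi'_k=\sum_{l\le k}\sum_{j\in S'_l}r'_j-\sum_{l\le k}\sum_{i\in S_l}r_i .
\]
Note that $\Phi'_{k_0}=0$. Let $\bar r_k$ be the mean of $r$ on $S_k$, and $\bar r'_k$ the mean of $r'$ on $S'_k$. Set
\[
\Delta_{ij}=\begin{cases}
\dfrac{\Phi_k}{|S_k||S'_k|}+\dfrac{r_i-\bar r_k}{|S'_k|}+\dfrac{r'_j-\bar r'_k}{|S_k|},&(i,j)\in S_k\times S'_k,\\[2ex]
\dfrac{\Phi'_k}{|S_{k+1}||S'_k|},&(i,j)\in S_{k+1}\times S'_k,
\end{cases}
\]
and $\Delta_{ij}=0$ elsewhere. Direct summation shows that $\Delta$ has the prescribed sums. Each block has order $n$ entries, and $|z_{ij}|\le C$ on all blocks.

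Exactly one block meets the diagonal, and its index set has at least three elements. Order that set cyclically, and let $i',i''$ be the two elements following $i$. Delete $\Delta_{ii}$, add it to the entries $(i,i')$ and $(i'',i)$, and subtract it from $(i'',i')$. Doing so for every $i$ preserves all row and column sums. It increases the maximum norm and the Euclidean norm of the block by at most a constant factor.

\emph{Step 5: the case $\tau>1$.} Apply Step 4 with $r'=r$ equal to the residual degrees, and put $g_e=\Delta_e/\sigma'\{\eta_e(\theta^0)\}$. Each $\Phi_k$, and each $\Phi_k'$ with $k<k_0$, is up to sign a difference of the form \eqref{eq:cut}, with $I\asymp2^k$ and $J\asymp2^{k_0-k}$. With \eqref{eq:row}, this gives
\[
|g_{ij}|\le Cv\{2^{-\varepsilon k}+2^{-\varepsilon(k_0-k)}\},\qquad i\in S_k .
\]
The positions of the senders in $S_k$ lie in an interval of length $\tau\log4$. By Lemma \ref{lem:flow}(a), their edges carry current at most $C$. Summing over $k$ gives $b_\psi\le Cv$, which proves \eqref{eq:exact}.

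\emph{Step 6: the noise, for any $\tau>0$.} By \eqref{eq:exact}, $\|\bar\theta\|_*\le C\log n$ and $\sigma'\{\eta_{ij}(\bar\theta)\}\asymp\ee^{-\bar\tau|z_{ij}|}$. Since $\bar\tau\le\tau$, the hypothesis of Lemma \ref{lem:noise} holds with $C_1=C$. To bound $R$, apply Step 4 to the sums prescribed by $\dv\Delta=\mathbf 1_o-\mathbf 1_{o'}$. Then $|\Phi_k|,|\Phi_k'|\le2$, so $\sum_e\Delta_e^2\le C(1+k_0/n)\le C$. The conductances are bounded below on the support of $\Delta$, and hence $R\le C$. For bounded $n$ this is immediate. Lemma \ref{lem:noise} with $y=4\log n$ now bounds $\|\hat\theta-\bar\theta\|_*$ by $C(\sqrt{w_{\max}\log n}+w_{\max}\log^2n)$. The first term dominates when $w_{\max}\log^3n\le c_\tau$.
\end{proof}

\end{document}
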